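\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\smin}{\mathcal S_{\mathcal G,\min}}
\newcommand{\save}{\mathcal S_{\mathcal G,\mathrm{ave}}}
\newcommand{\sq}[1]{|#1|^{\circ2}}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathbf J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{ASYMPTOTICALLY EXACT DWELL TIME FORMULAS FOR HIGH-DIMENSIONAL SWITCHED LINEAR SYSTEMS WITH INCOHERENT EIGENVECTORS AND RANDOM FREQUENCIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based methods bound the dwell time of a discrete-time switched linear system using only the switching graph, the subsystem eigenvectors and the moduli of the eigenvalues. We show that, for a class of systems of large dimension, these data determine the true minimum and average dwell times for all but a vanishing fraction of the eigenvalue arguments. The subsystems are non-defective with non-real eigenvalues that are not extremely close to the unit circle. The changes of eigenbasis are deterministic, and are assumed to have moderate norm, to have small entries and to be mixing. The resulting formulas have an error of $o(1)$ time constants as the dimension grows. For two subsystems they involve only the Perron root of a matrix of squared eigenvector overlaps. For equilibrated eigenvectors and uniformly damped subsystems, the minimum dwell time is the maximum cycle ratio of the switching graph with the spectral norm replaced by the normalized Frobenius norm. In an explicit example, optimal eigenvector scaling and the standard linear matrix inequalities both overestimate the dwell time by an arbitrarily large factor.
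\end{abstract}

\section{Introduction}

Switching among stable linear systems preserves stability if it is slow enough, either between any two switchings \cite{Morse} or on average \cite{HM}. The smallest waiting times that suffice are the minimum dwell time and the average dwell time of the system. Stability under these constraints is characterized by converse Lyapunov theorems \cite{Wirth,DT} and can be tested by linear matrix inequalities (LMIs) \cite{GC,Chesi}, with accuracy guarantees in terms of the dimension and the switching graph \cite{LPJ}. These results do not say how the dwell times depend on the subsystems.

Explicit upper bounds come from the graph-based method of \cite{KS,Kar}, which \.Ilhan and Karabacak \cite{IK} developed for discrete time. Let $P_i$ be the eigenvector matrix and $\rho_i$ the spectral radius of subsystem $i$. An admissible transition $(i,j)$ is given the gain $\ln\|P_j^{-1}P_i\|$ and the loss $-\ln\rho_i$, and every dwell time above the maximum cycle ratio of these weights is stabilizing. For two subsystems, with $S=P_2^{-1}P_1$, Bauer's scaling theorem \cite{Bauer} leads in \cite{IK} to the sufficient condition
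\begin{equation}\label{eq:bauer}
\tau>\frac{\ln\rho(|S|\,|S^{-1}|)}{-\ln(\rho_1\rho_2)}.
\end{equation}
Refinements for planar systems are given in \cite{TA}. As pointed out in \cite{IK}, what is missing is an expression for the smallest possible dwell time in terms of subsystem properties.

In this paper, we obtain such an expression in large dimension $N$. We fix the data used by the graph-based method, namely the graph, the eigenvectors and the moduli of the eigenvalues. The arguments of the conjugate pairs of eigenvalues are drawn once, independently and uniformly. The switching signal is then chosen in the worst possible way, with full knowledge of the system. We require that the matrices $P_j^{-1}P_i$ have moderate norm and entries not much larger than $N^{-1/2}$, that two consecutive switchings mix the eigendirections, and that the damping is not extremely small (Assumption~\ref{as}). Then, with probability tending to one, both dwell times are given by deterministic formulas, up to a vanishing fraction of the slowest time constant. For instance, for two subsystems whose eigenvalues have moduli $\rho_1$ and $\rho_2$, the true threshold is
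\begin{equation}\label{eq:intro}
\tau_*=\frac{\ln\rho\bigl(\sq{S}\,\sq{S^{-1}}\bigr)}{-2\ln(\rho_1\rho_2)},
\end{equation}
where the entries are now squared. Slightly above $\tau_*$ every signal is stabilizing, and slightly below it some periodic signal is destabilizing.

Several ingredients have precedents in random matrix theory. The spectral radius of a matrix with independent entries is governed by the Perron root of its variances \cite{AEK}. Squared moduli appear in the diagonal approximation for quantum graphs \cite{KoS,Tanner}. Products of bounded length of delocalized matrices and random signed permutations are analyzed in \cite{AF,WZF}, and norms of fixed polynomials in Haar unitary and deterministic matrices in \cite{CM}. We also borrow the ideas of contracting doubled paths in a moment expansion \cite{FS} and of bounding sums over graphs by operator norms \cite{MS}. In our problem each subsystem has only $N/2$ random parameters, and they are reused at every visit. Moreover, instability cannot be read from the norms of products of bounded length. The main step is therefore a moment estimate for products whose length is a power of $N$.

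Section~\ref{sec:graph} defines the weights on the switching graph and states the assumptions. Section~\ref{sec:bounds} bounds the transition matrices from above and below. The minimum and average dwell times are computed in Sections~\ref{sec:min} and~\ref{sec:ave}. Section~\ref{sec:ex} contains examples and a comparison with earlier methods.

\textbf{Notation:} $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. The matrices $|T|$ and $\sq T$ have entries $|T(b,a)|$ and $|T(b,a)|^2$. All entries of the $N\times N$ matrix $\J$ equal $1/N$, and $\langle Y\rangle$ is the sum of the entries of $Y$ divided by $N$. For matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. In a product, later factors stand on the left.

\section{Switched Systems and the Switching Graph}\label{sec:graph}

Let $\G$ be a strongly connected digraph without loops on the nodes $1,\dots,M$, where $M\ge2$. Consider
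\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^N,\quad t=0,1,\dots,
\end{equation}
where $\sigma$ switches along edges of $\G$. Let $t_0=0$, let $t_1<t_2<\cdots$ be the switching instants, and let $N_\sigma(t)$ be the number of switchings before time $t$. As in \cite{IK}, put
\[
\smin[\tau]=\{\sigma: t_l-t_{l-1}\ge\tau\ \ \forall l\},\qquad
\save[\tau,N_0]=\{\sigma: N_\sigma(t)\le N_0+t/\tau\ \ \forall t\}.
\]
The system is called \emph{stable} over a set of signals if its solutions decay exponentially, uniformly over this set. The minimum dwell time $\tau_{\min}$ is the least positive integer $\tau$ for which it is stable over $\smin[\tau]$. The average dwell time $\tau_{\rm ave}$ is the infimum of the real $\tau\ge1$ for which it is stable over $\save[\tau,N_0]$ for each $N_0$. Instability will always be shown by a periodic signal with an exponentially growing solution. Hence the results also hold for asymptotic stability, and for the average dwell time condition imposed on every interval as in \cite{HM}.

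We take $N$ even and
\begin{equation}\label{eq:model}
A_i=P_iD_i\Theta_iP_i^{-1},\qquad \Theta_i=\diag(e^{\mathrm i\theta_{i,a}})_{a=1}^N,
\end{equation}
where $D_i$ is diagonal with entries in $(0,1)$. The indices are grouped into conjugate pairs $\{a,\bar a\}$. Columns $a$ and $\bar a$ of $P_i$ are complex conjugates, $D_i(a,a)=D_i(\bar a,\bar a)$ and $\theta_{i,\bar a}=-\theta_{i,a}$, so that $A_i$ is real. The matrices $P_i$ and $D_i$ are deterministic. The $MN/2$ free arguments are independent and uniform on $[0,2\pi)$. We write
\[
S_{ji}=P_j^{-1}P_i,\qquad \rho_i=\|D_i\|,\qquad \delta=-\ln\max_i\rho_i .
\]
Thus $1/\delta$ is the slowest time constant.

\subsection{Matrix weights on the switching graph}

A \emph{word} $w$ with $m$ letters is a walk $i_1,\dots,i_{m+1}$ in $\G$ together with real durations $d_1,\dots,d_m\ge0$. Its $l$th letter is the edge $(i_l,i_{l+1})$ with the duration $d_l$. We write $w[\tau]$ for the word on the same walk with all durations equal to $\tau$. For positive integer durations, the transition matrix of \eqref{eq:sys} along $w$ is $P_{i_{m+1}}\Phi(w)P_{i_1}^{-1}$, where
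\[
\Phi(w)=\prod_{l=1}^m S_{i_{l+1}i_l}(D_{i_l}\Theta_{i_l})^{d_l}.
\]
For any word, define the deterministic quantities
\[
Q(w)=\prod_{l=1}^m \sq{S_{i_{l+1}i_l}}D_{i_l}^{2d_l},\qquad q(w)=\langle Q(w)\rangle ,
\]
with $q=1$ for the empty word, and let
\begin{equation}\label{eq:gamma}
\gamma(\tau)=\lim_{m\to\infty}\ \max_{|w|=m}q(w[\tau])^{1/(2m)} .
\end{equation}
Since $Nq$ is submultiplicative, the limit exists and
\begin{equation}\label{eq:fekete}
\max_{|w|=m}q(w[\tau])\ge\gamma(\tau)^{2m}/N\quad\text{for all }m.
\end{equation}
If $r$ is the smallest modulus of an eigenvalue, then
\begin{equation}\label{eq:mono}
r^h\gamma(\tau)\le\gamma(\tau+h)\le e^{-\delta h}\gamma(\tau)\qquad(h\ge0).
\end{equation}

Suppose that each factor $\Theta_{i_l}^{d_l}$ were replaced by a new diagonal matrix of $N$ independent uniform phases. The mean of $\|\Phi(w)\|_F^2/N$ would then be $q(w)$. This shows that $q(w)\le\prod_l\|S_{i_{l+1}i_l}\|^2\rho_{i_l}^{2d_l}$. It also shows that $q(w[0])\ge1$ for a closed walk, because the product then has a determinant of modulus one. Hence $\gamma(0)\ge1$, and by \eqref{eq:mono} there is a unique $\tau_*\ge0$ with
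\begin{equation}\label{eq:taustar}
\gamma(\tau_*)=1 .
\end{equation}
The upper bound on $q$ gives $\tau_*\le\nu(\G)$, where $\nu(\G)$ is the maximum cycle ratio of \cite{IK}. Unlike $\nu(\G)$, the number $\tau_*$ does not change when the eigenvectors are rescaled.

\subsection{Assumptions}

Throughout, $L=N^c$ for a small absolute constant $c>0$, and $N$ exceeds an absolute constant. The value $c=10^{-6}$ suffices. We have not optimized it, and the results are meant asymptotically.

\begin{assumption}\label{as}
For all edges $(i,j)$ and $(j,j')$ of $\G$:
\begin{itemize}
\item[(A1)] $M\le L$ and $\delta\ge e^{-L}$;
\item[(A2)] $\|S_{ji}\|\le L$ and $|S_{ji}(b,a)|\le L/\sqrt N$ for all $a,b$;
\item[(A3)] $\sq{S_{j'j}}\,D_j^{2\tau_*+8}\,\sq{S_{ji}}\ge L^{-1}\J$.
\end{itemize}
\end{assumption}

Condition (A2) says that adjacent eigenbases are incoherent. Condition (A3) says that two switchings carry some energy from every eigendirection to every other. No symmetry or randomness of the eigenvectors is required, and the moduli may vary within a subsystem. Note that (A2) gives $\gamma(\tau)\le L$.

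\section{Bounds on the Transition Matrices}\label{sec:bounds}

\subsection{Moments of long traces}

A \emph{strand} is a cyclically ordered set of at least five \emph{positions}. Each position $u$ has a label $(i_u,d_u)$, consisting of a node and a positive integer, with $i_u\ne i_{u+1}$. The \emph{step} from $u$ to $u+1$ carries a deterministic complex $N\times N$ matrix $T_u$. The trace of the strand is
\[
X=\tr\prod_uT_u\Theta_{i_u}^{d_u}.
\]
For $K\ge1$, the strand is \emph{$K$-flat} if $\|T_u\|\le K$ for all $u$ and
\begin{equation}\label{eq:flat}
\sq{T_{u+l}}\cdots\sq{T_u}\le K^2\J
\end{equation}
for every arc, from a single step up to the whole strand. It is \emph{real} if $T_u(\bar b,\bar a)=\overline{T_u(b,a)}$ for all $u,a,b$, in which case $X$ is real. An \emph{isomorphism} of strands is a bijection that preserves labels and adjacency, and it may reverse the orientation. A strand is \emph{rigid} if its only automorphism is the identity.

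\begin{lemma}\label{lem:moment}
Let $X_1,\dots,X_p$ be the traces of $p$ strands that are $K$-flat and have $R$ positions in total. Put $Z=2RK$ and suppose that $Z^{2500}\le N$.
\begin{itemize}
\item[(a)] $|\E X_1\cdots X_p|\le4Z^{22p}$.
\item[(b)] Suppose that the strands are taken, with repetitions allowed, from a list of real, rigid and mutually non-isomorphic strands. Assign to the strands of the list independent centered real Gaussian variables with variances $\tr\prod_u\sq{T_u}$. Then $\E X_1\cdots X_p$ differs from the corresponding Gaussian moment by at most $4Z^{22p}N^{-1/100}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{1. Diagrams.} Expand the traces, with an index $a_u$ at each position. By the moment-cumulant formula, the mean of the product of the phases is a sum, over the partitions of the positions, of products of joint cumulants. The cumulant of a block $B$ vanishes unless all its positions have the same node and all their indices lie in one conjugate pair. It vanishes if $|B|=1$. For $B=\{u,v\}$ it equals $1$ if the labels agree and $a_v=\bar a_u$, and $0$ otherwise. In general, its modulus is at most the number of ordered partitions of $B$, hence at most $|B|^{|B|}$.

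Let $a_B$ be the index at the first position of $B$. A \emph{diagram} is a partition together with a choice between $a_u=a_B$ and $a_u=\bar a_B$ at every other position, such that no cumulant vanishes. The product of the cumulants does not depend on the $a_B$, and we call it the \emph{coefficient}. Then $\E X_1\cdots X_p$ is the sum over all diagrams of the coefficient times the \emph{value}
\[
\sum_{(a_B)}\ \prod_uT_u(a_{u+1},a_u),
\]
where the $a_B$ run over $\{1,\dots,N\}$ without restriction. No step has both ends in one block, since $i_u\ne i_{u+1}$.

\emph{2. Ladders.} Call a block of size two a \emph{pair} and any other block \emph{large}. A \emph{link} consists of two steps that join the same two pairs and have no position in common. A step belongs to at most one link, and a pair meets at most two links. The links therefore form disjoint paths and cycles of pairs, called \emph{open} and \emph{closed ladders}. Each of the two sides of a ladder is an arc of a strand. A closed ladder is a union of whole strands, so there are at most $p$ closed ladders.

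A step in no link is \emph{loose}. A block is \emph{singular} if it meets a loose step. The other blocks are the pairs with two links. Let $s$ be the number of loose steps. Every position of a singular block is an end of a loose step, so the singular blocks contain at most $2s$ positions.

A loose step is \emph{good} if it meets a large block, or if it joins two pairs that are joined by no other loose step and by no open ladder. Let $g_1$ and $g_2$ be the numbers of good steps of these two kinds, and let $g=g_1+g_2$.

\emph{3. Many loose steps are good.} We claim that
\begin{equation}\label{eq:sg}
s\le5g+4p .
\end{equation}
Two loose steps between the same two pairs share a position, since otherwise they would form a link. Consequently two pairs are never joined by three loose steps, and the two ends of an open ladder are joined by at most one. A loose step that is not good is thus of one of two types.

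(i) It joins the two ends of an open ladder. The other loose step at either end leads to a third block and is good. Each end of a good step arises in this way at most once, so there are at most $2g$ steps of this type.

(ii) It is one of the two steps at a position $b$ such that $\{b-1,b+1\}$ is a block and $b$ lies in a pair. Call $b$ a \emph{turn}. If a ladder starts at $\{b-1,b+1\}$, its blocks are $\{b-j,b+j\}$ for $1\le j\le m$. If none does, put $m=1$. The two outward steps
\[
e=(b+m,b+m+1),\qquad e'=(b-m-1,b-m)
\]
are loose. The step $e$ determines $b$, as the midpoint of the arc from the partner of $b+m$ to $b+m$. So $e$ is good for at most $g$ turns.

Suppose that $e$ is not good. It is not of type (i), because for $m\ge2$ the four steps at $\{b-1,b+1\}$ are already accounted for. Hence a second loose step joins the same two pairs as $e$. This cannot be a step at $b$, as that would give three loose steps between two pairs. It is therefore $e'$, and $b+m+1=b-m-1$. The strand is then \emph{folded}: the reflection at $b$ maps every position, except its two fixed points, to its partner. The turns of a folded strand are among these two fixed points. So there are at most $g+2p$ turns in all, and $s\le g+2g+2(g+2p)$, which is \eqref{eq:sg}.

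\emph{4. The value of a diagram.} Sum over the indices of the interior pairs of an open ladder. By the Cauchy--Schwarz inequality and \eqref{eq:flat}, applied to its two sides, the result is a function of the two end indices of modulus at most $K^2/N$. A closed ladder, cut at one pair, contributes in the same way a factor of modulus at most $K^2$.

What remains is a sum over the indices of the $V$ singular blocks. Its terms have $s$ factors bounded by $K/\sqrt N$ and $\ell$ factors bounded by $K^2/N$, where $\ell$ is the number of open ladders. Counting ends of steps gives $s+2\ell=\sum|B|\le2s$, with $B$ ranging over the singular blocks. Taking absolute values bounds this sum by
\begin{equation}\label{eq:crude}
N^V(K/\sqrt N)^{s+2\ell}\le K^{2s}N^{-\frac12\sum(|B|-2)}\le K^{2s}N^{-g_1/12}.
\end{equation}
The last inequality holds because a large block meets $2|B|\le6(|B|-2)$ steps.

We improve \eqref{eq:crude} using the good steps of the second kind. Say that two of them conflict if they share a block, or if a loose step or an open ladder joins a block of one to a block of the other. The two pairs of such a step have at most six other neighbours, and a pair meets four steps. So each step conflicts with at most $24$ others, and we can select at least $g_2/25$ steps without conflicts.

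Fix the indices of all blocks not met by the selected steps. The sum over the remaining indices factorizes. Up to conjugation of indices, each selected step contributes a factor $\sum_{a,b}f'(b)T_u(b,a)f(a)$, where $f$ and $f'$ collect the other factors at its two pairs. Its modulus is at most
\[
\|T_u\|\,\|f\|_2\|f'\|_2\le KN\|f\|_\infty\|f'\|_\infty ,
\]
whereas \eqref{eq:crude} used $KN^{3/2}$ in place of $KN$. We gain $N^{-1/2}$ for each selected step. The value of the diagram therefore has modulus at most
\begin{equation}\label{eq:value}
K^{2s+2p}N^{-g/50}.
\end{equation}

\emph{5. Counting.} The $s$ loose steps can be chosen in at most $R^s$ ways. Their ends are the positions of the singular blocks. These can be grouped into blocks, with the choices of conjugation, in at most $(2R)^{2s}$ ways. The coefficient has modulus at most $R^{2s}$. The open ladders are now determined, by following the strands from the singular pairs. For each strand without loose steps, it remains to give the partner of one position and an orientation, in at most $2R$ ways. So the moduli of the coefficients of the diagrams with $s$ loose steps sum to at most $(2R)^{5s+p}$.

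By \eqref{eq:sg} and \eqref{eq:value}, the diagrams with a given $g$ contribute at most
\[
\sum_{s\le5g+4p}Z^{5s+2p}N^{-g/50}\le2Z^{22p+25g}N^{-g/50}\le2Z^{22p}N^{-g/100}.
\]
Summing over $g\ge0$ proves (a). The sum over $g\ge1$ is at most the error allowed in (b).

It remains to identify the diagrams with $g=0$ under the hypotheses of (b). They have no large blocks and no steps of type (i), and every turn lies on a folded strand. Partners have equal labels, so a folded strand is not rigid. Hence there are no loose steps. The map to the partner is then an isomorphism of each strand onto a strand, and it has no fixed point. It must match distinct copies of the same strand, position by position. Each matched couple contributes $\tr\prod_u\sq{T_u}$ with coefficient one. This is Wick's formula for the Gaussian moment.
\end{proof}

\subsection{Normalization along a word}

In the rest of this section, Assumption~\ref{as} is in force and
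\[
\varepsilon=L^{-2},\qquad k=\lceil L^5\rceil .
\]
A word is \emph{moderate} if all its durations are at most $\tau_*+4$.

\begin{lemma}\label{lem:energy}
For nonempty moderate words the following hold.
\begin{itemize}
\item[(a)] If $w'$ can follow $w$, then $q(ww')\ge L^{-5}q(w)q(w')$. A single letter has $q\ge L^{-3}$. In particular, adding a letter at either end multiplies $q$ by at least $L^{-8}$.
\item[(b)] $Q(w)\le L^{20}q(w)\J$.
\item[(c)] If the walk of $w$ is closed, then $\tr Q(w)\ge L^{-5}q(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each letter contributes a factor $FE$, with $F=\sq{S_{ji}}\le L^2\J$ and $E=D_i^{2d}\le I$. If $F'$ belongs to an edge entering $i$, then $FEF'\ge L^{-1}\J$ by (A3). We use the identities $\langle Y\J Y'\rangle=\langle Y\rangle\langle Y'\rangle$, $\J Y\J=\langle Y\rangle\J$ and $\tr(\J Y)=\langle Y\rangle$.

(a) Write $Q(w)=F'Y'$ and $Q(w')=YFE$. Then $q(ww')\ge L^{-1}\langle Y\rangle\langle Y'\rangle$, while $q(w)\le L^2\langle Y'\rangle$ and $q(w')\le L^2\langle Y\rangle$. For a single letter, $L^{-1}\le\langle FEF'\rangle\le L^2\langle FE\rangle$.

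(b) For one letter this follows from (a). Otherwise, let $w^\circ$ be $w$ without its first and last letters. Then $Q(w)\le L^4q(w^\circ)\J\le L^{20}q(w)\J$.

(c) Write $Q(w)=F'YFE$. Then $\tr Q(w)=\tr(FEF'Y)\ge L^{-1}\langle Y\rangle$, and $q(w)\le L^4\langle Y\rangle$.
\end{proof}

For a moderate word, let $q_l$ be the value of $q$ on its first $l$ letters, and set
\begin{equation}\label{eq:T}
T_l=(q_{l-1}/q_l)^{1/2}S_{i_{l+1}i_l}D_{i_l}^{d_l}.
\end{equation}
Parts (a) and (b) of Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:Tflat}
\|T_l\|\le L^5,\qquad \sq{T_{l'}}\cdots\sq{T_l}\le L^{25}\J\quad(l\le l').
\end{equation}

\subsection{An upper bound for all words}

\begin{lemma}\label{lem:upper}
Fix a real $\tau\in[0,\tau_*+4]$. With probability at least $1-L^{-2}$, there is a constant $C$, depending on the system, with the following property. Every word $w$ with $m$ letters and positive integer durations $d_l\ge\tau$ satisfies
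\[
\|\Phi(w)\|\le C\exp\bigl(m(\ln\gamma(\tau)+2\varepsilon)-(1-\varepsilon)\delta\Delta\bigr),\qquad\Delta=\sum_l(d_l-\tau).
\]
\end{lemma}

\begin{proof}
First let $m=k$. Form the matrices \eqref{eq:T} for $w[\tau]$ and multiply the $l$th one on the right by the diagonal contraction $(e^\delta D_{i_l})^{d_l-\tau}$. The new matrices, still denoted by $T_l$, satisfy \eqref{eq:Tflat}, and
\[
W:=\prod_lT_l\Theta_{i_l}^{d_l}=e^{\delta\Delta}q(w[\tau])^{-1/2}\Phi(w).
\]
We show that, with the stated probability, all words with $k$ letters satisfy
\begin{equation}\label{eq:block}
\|W\|\le e^{\varepsilon k+\varepsilon\delta\Delta}.
\end{equation}
Since $\|W\|\le L^{5k}$, this is automatic if $\Delta>\Delta_0:=5k\ln L/(\varepsilon\delta)$. By (A1), the number of other words is at most $M^{k+1}(\Delta_0+1)^k\le e^{2Lk}$.

Fix one of them. Introduce an auxiliary node $0$ with an independent phase matrix $\Theta_0$. Let $H_1,\dots,H_N$ be obtained from the unitary Fourier matrix by cyclic shifts of its columns, and put $X_h=\tr(WH_h\Theta_0)$. If $\E_0$ is the mean over $\Theta_0$, then
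\[
\sum_h\E_0|X_h|^2=\sum_{h,a}|(WH_h)(a,a)|^2=\|W\|_F^2 .
\]
As $\sq{H_h}=\J$, the variable $X_h$ is the trace of an $L^{25}$-flat strand with $k+1$ positions. So is $\overline{X_h}$, with each $T(b,a)$ replaced by $\overline{T(\bar b,\bar a)}$. Take an even $p\in[L^4,L^4+2]$. Lemma~\ref{lem:moment}(a) applies with $Z\le L^{35}$, and Jensen's inequality gives
\[
\E\|W\|^p\le N^{p/2}\max_h\E|X_h|^p\le4N^{p/2}L^{770p}\le N^p .
\]
Thus $\|W\|>e^{\varepsilon k}$ with probability at most $N^pe^{-\varepsilon kp}\le e^{-L^2k/2}$. A union bound proves \eqref{eq:block}.

If $k$ divides $m$, cut $w$ into pieces of $k$ letters. By \eqref{eq:block} and Lemma~\ref{lem:energy}(a),
\[
\|\Phi(w)\|\le e^{\varepsilon m-(1-\varepsilon)\delta\Delta}\bigl(L^{5m/k}q(w[\tau])\bigr)^{1/2}.
\]
Here $L^{5m/k}\le e^{\varepsilon m}$, and $q(w[\tau])\le C\gamma(\tau)^{2m}e^{\varepsilon m}$ by \eqref{eq:gamma}. For general $m$, there are fewer than $k$ further letters. Each has norm at most $Le^{-\delta d_l}$, so they only change $C$.
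\end{proof}

\subsection{A lower bound for a closed word}

\begin{lemma}\label{lem:lower}
Fix a node $i$ and an integer $\tau\in[1,\tau_*+1]$. With probability at least $1-10L^{-2}$, there is a nonempty word $w$ on a closed walk from $i$ to $i$, with integer durations at least $\tau$, such that
\[
\rho(\Phi(w))\ge\bigl(e^{-\varepsilon}\gamma(\tau)\bigr)^{|w|}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fekete}, some walk of length $k$ with all durations $\tau$ has $q\ge\gamma(\tau)^{2k}/N$. Put $n=\lceil L^2\rceil$. Extend this walk at both ends to a closed walk from $i$ to $i$, adding at least $n+2$ edges at the end. Since $\G$ is strongly connected and $M\le L$, this can be done with total length $m\le k+2L^2$.

For $1\le h\le n$, define a word $w_h$ on this walk. Letters $m$, $m-1$ and $m-1-h$ have durations $\tau+1$, $\tau+2$ and $\tau+3$, and all other letters have duration $\tau$. These words are moderate. Lemma~\ref{lem:energy}(a) and $\gamma(\tau)\le L$ give
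\begin{equation}\label{eq:qlow}
q(w_h)\ge\gamma(\tau)^{2m}N^{-1}L^{-20L^2}.
\end{equation}

The matrices \eqref{eq:T} turn $w_h$ into a real strand with trace
\[
X_h=q(w_h)^{-1/2}\tr\Phi(w_h).
\]
Every arc consists of at most two subwords, so the strand is $L^{25}$-flat by \eqref{eq:Tflat}. An isomorphism between two of these strands fixes the adjacent positions $m$ and $m-1$, and hence all positions. The strands are therefore rigid and mutually non-isomorphic. Their variances in Lemma~\ref{lem:moment}(b) are $v_h=\tr Q(w_h)/q(w_h)\ge L^{-5}$.

Apply Lemma~\ref{lem:moment}(b) with $p=2$ and $p=4$. Here $Z\le L^{31}$, so the error is below $L^{-20}$. Up to this error,
\[
\E X_h^2=v_h,\qquad\E X_h^4=3v_h^2,\qquad\E X_h^2X_{h'}^2=v_hv_{h'}\quad(h\ne h').
\]
Hence $Y=n^{-1}\sum_hX_h^2/v_h$ satisfies $\E(Y-1)^2\le2/n+3L^{-10}$. By Chebyshev's inequality, $Y\ge1/2$ with probability at least $1-10L^{-2}$. In that case $|X_h|\ge L^{-3}$ for some $h$, and \eqref{eq:qlow} yields
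\[
\rho(\Phi(w_h))\ge\frac{|\tr\Phi(w_h)|}{N}\ge\gamma(\tau)^mN^{-3/2}L^{-3-10L^2}.
\]
This proves the lemma, since $\varepsilon m\ge L^3$.
\end{proof}

\section{Minimum Dwell Time Computation}\label{sec:min}

The two bounds meet at the number $\tau_*$ defined by \eqref{eq:taustar}.

\begin{theorem}\label{th:min}
Let the subsystems be given by \eqref{eq:model} with independent uniform arguments, let Assumption~\ref{as} hold, and let $N$ be sufficiently large. Put $\eta=N^{-c}/\delta$. With probability at least $1-N^{-c}$, the following statements hold for all positive integers $\tau$.
\begin{itemize}
\item[(a)] If $\tau\ge\tau_*+\eta$, then the system \eqref{eq:sys} is stable over $\smin[\tau]$.
\item[(b)] If $\tau\le\tau_*-\eta$, then some periodic signal in $\smin[\tau]$ produces an exponentially growing solution.
\end{itemize}
In particular, $\tau_*-\eta<\tau_{\min}\le\lceil\tau_*+\eta\rceil$.
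\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:upper} at $\tau_*$. Let $\sigma\in\smin[\tau]$, let $t_m$ be its last switching instant up to time $t$, and let $w$ be the word read up to $t_m$. Then $\Delta=t_m-m\tau_*$ satisfies $\delta\Delta\ge m/L\ge8\varepsilon m$. Since $\gamma(\tau_*)=1$, we get $\|\Phi(w)\|\le Ce^{-\delta\Delta/2}$. Moreover, $\Delta\ge(1-\tau_*/\tau)t_m$. The interval from $t_m$ to $t$ contributes a diagonal factor of norm at most $e^{-\delta(t-t_m)}$. Hence the solutions decay exponentially, uniformly in $\sigma$.

(b) It suffices to treat $\tau=\lfloor\tau_*-\eta\rfloor$, if this number is positive. By \eqref{eq:mono}, $\gamma(\tau)\ge e^{1/L}>e^\varepsilon$. Lemma~\ref{lem:lower} gives a closed word with durations at least $\tau$ and $\rho(\Phi(w))>1$. Its periodic repetition is the required signal.

The two exceptional events have total probability at most $11L^{-2}\le N^{-c}$.
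\end{proof}

\begin{remark}
If $\tau_*$ is at distance more than $\eta$ from the integers, the theorem gives the exact value $\tau_{\min}=\lceil\tau_*\rceil$. For fixed $\delta$, this margin tends to zero as $N\to\infty$. If instead $\delta\to0$ and $\delta\tau_*$ stays bounded away from zero, then $\tau_{\min}/\tau_*\to1$ in probability.
\end{remark}

In general, $\gamma(\tau)^2$ is a constrained joint spectral radius of nonnegative matrices. For equilibrated eigenvectors it reduces to the scalar cycle problem of \cite{IK}, with a different gain. Define
\[
\omega^F_{ij}=\ln\frac{\|P_j^{-1}P_i\|_F}{\sqrt N},\qquad\omega^-_{ij}=-\ln\rho_i,\qquad
\nu_F(\G)=\max_{\mathcal C}\frac{\omega^F(\mathcal C)}{\omega^-(\mathcal C)},
\]
where $\mathcal C$ runs over the cycles of $\G$ and the weight of a cycle is the sum over its edges.

\begin{corollary}\label{cor:cycle}
In Theorem~\ref{th:min}, suppose that $D_i=\rho_iI$ for all $i$. Suppose also that, for every edge $(i,j)$, each column of $S_{ji}$ has Euclidean norm between $e^{\omega^F_{ij}-\zeta}$ and $e^{\omega^F_{ij}+\zeta}$. Then the theorem holds with $\nu_F(\G)$ in place of $\tau_*$ and $(N^{-c}+\zeta)/\delta$ in place of $\eta$.
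\end{corollary}

\begin{proof}
The column sums of $\sq{S_{ji}}$ are the squared column norms of $S_{ji}$. So $\frac12\ln q(w[\tau])$ is within $|w|\zeta$ of the weight of the walk for $\omega^F-\tau\omega^-$. Splitting the walk into cycles and a path shows that $\ln\gamma(\tau)$ is within $\zeta$ of the maximum cycle mean of this weight. As a function of $\tau$, that mean vanishes at $\nu_F(\G)$ and has slope at most $-\delta$. Hence $|\tau_*-\nu_F(\G)|\le\zeta/\delta$.
\end{proof}

\subsection{Bimodal case}

For two subsystems, neither equilibration nor equal moduli are needed.

\begin{corollary}\label{cor:bimodal}
Let $M=2$ and $S=P_2^{-1}P_1$. The threshold $\tau_*$ in Theorem~\ref{th:min} is the unique solution $\tau\ge0$ of
\[
\rho\bigl(\sq{S^{-1}}D_2^{2\tau}\,\sq SD_1^{2\tau}\bigr)=1 .
\]
If $D_i=\rho_iI$, it is given by \eqref{eq:intro}.
\end{corollary}

\begin{proof}
Every walk alternates between the two nodes. By Gelfand's formula, the displayed spectral radius is $\gamma(\tau)^4$.
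\end{proof}

The same argument applies to a one-sided ring, with one factor for each node.

\section{Average Dwell Time Computation}\label{sec:ave}

Under an average dwell time constraint, a signal can alternate bursts of fast switching with long rests in the slowest subsystem. The next theorem shows that this is asymptotically the worst case.

\begin{theorem}\label{th:ave}
Under the hypotheses of Theorem~\ref{th:min}, put $\alpha=\max\{0,\ln\gamma(1)\}$. With probability at least $1-N^{-c}$,
\[
\Bigl|\tau_{\rm ave}-\Bigl(1+\frac\alpha\delta\Bigr)\Bigr|\le\frac{N^{-c}}\delta .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:upper} with the value $1$. If a signal has $m$ switchings up to time $t$, then
\[
\|x(t)\|\le C\exp\bigl(m(\alpha+2\varepsilon)-(1-\varepsilon)\delta(t-m)\bigr)\|x(0)\| .
\]
On $\save[\tau,N_0]$ we have $m\le N_0+1+t/\tau$. So the system is stable whenever
\[
\tau>1+\frac{\alpha+2\varepsilon}{(1-\varepsilon)\delta}.
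\]
Since $\alpha\le\ln L$, the right-hand side is at most $1+(\alpha+L^{-1})/\delta$.

For the lower bound we may assume $\alpha>\varepsilon$, because $\tau_{\rm ave}\ge1$. Let $1<\tau<1+(\alpha-\varepsilon)/\delta$. Choose a node $i$ with $\rho_i=e^{-\delta}$ and put $\Lambda=D_i\Theta_i$. Lemma~\ref{lem:lower}, with the value $1$, gives a closed word $w$ at $i$ with $m$ letters and $\rho(\Phi(w))\ge e^{(\alpha-\varepsilon)m}$. We must connect the growing direction of $\Phi(w)$ with the slowest eigenvector of $A_i$.

Fix a closed walk at $i$, of length $\ell\ge2$. Let $\mathcal F$ be the finite set of matrices $\Lambda^d\Phi(v)$, where $v$ is a word on this walk and where $d$ and all durations of $v$ lie in $\{1,\dots,N\}$. Almost surely each subsystem has distinct eigenvalues. Then the first $N$ powers of $D_j\Theta_j$ span the diagonal matrices. By (A3), any two indices are joined by a chain of nonzero entries of the matrices $S_{j'j}$ along the walk. Hence $\mathcal F$ spans all complex $N\times N$ matrices. Taking matrix units for $\Gamma$ and $\Gamma'$ in $\tr(Y\Gamma Y'\Gamma')$ gives the product of any entry of $Y$ with any entry of $Y'$. So there is $c_0>0$ such that
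\[
\max_{\Gamma,\Gamma'\in\mathcal F}|\tr(Y\Gamma Y'\Gamma')|\ge c_0\|Y\|\,\|Y'\|\quad\text{for all }Y,Y' .
\]

Take $Y'=\Phi(w)^n$ and $Y=\Lambda^T$, where $T=\lceil(\tau-1)(nm+2\ell)\rceil$. Each matrix $Y\Gamma Y'\Gamma'$ is similar to the transition matrix over one period of a periodic signal that respects $\G$. This signal has $nm+2\ell$ switchings per period, and its period is at least $T+nm+2\ell\ge\tau(nm+2\ell)$. It therefore lies in $\save[\tau,N_0]$ for some $N_0$. For a suitable choice of $\Gamma$ and $\Gamma'$, the modulus of the trace is at least
\[
c_0\exp\bigl((\alpha-\varepsilon)nm-\delta T\bigr),
\]
which tends to infinity with $n$. Once it exceeds $N$, the spectral radius exceeds one. Thus $\tau_{\rm ave}\ge1+(\alpha-\varepsilon)/\delta$. The exceptional probability is again at most $11L^{-2}$.
\end{proof}

\begin{remark}
If all eigenvalues of all subsystems have the same modulus, then $1+\alpha/\delta=\max\{1,\tau_*\}$. In that case the two dwell times agree, up to rounding and the errors in the theorems.
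\end{remark}

\subsection{Bimodal case}

For $M=2$, the proof of Corollary~\ref{cor:bimodal} shows that the value in Theorem~\ref{th:ave} is
\[
1+\frac1{4\delta}\max\Bigl\{0,\ \ln\rho\bigl(\sq{S^{-1}}D_2^2\,\sq SD_1^2\bigr)\Bigr\}.
\]
The average dwell time is thus obtained from a single Perron root.

\section{Illustrative Examples}\label{sec:ex}

The first example shows that the assumptions hold for typical eigenvectors on any fixed switching graph. The second has explicit eigenvectors and allows a comparison with earlier methods. In both, $N\to\infty$, $e^{-L}\le\delta\le1$, and
\[
U=I_{N/2}\otimes\tfrac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-\mathrm i&\mathrm i\end{smallmatrix}\right),
\]
so that $U\Theta_iU^*$ is a direct sum of plane rotations.

\begin{example}
Fix $\G$ and a constant $\kappa\ge1$. Let $B_i$ be real matrices with $\|B_i\|,\|B_i^{-1}\|\le\kappa$, and let $D_i=\rho_iI$ with $-\ln\rho_i\le\kappa\delta$. Put $P_i=B_iO_iU$, where the $O_i$ are Haar orthogonal matrices, independent of each other and of the arguments. Subsystem $i$ then contracts the norm $\|B_i^{-1}x\|$ by the factor $\rho_i$, and its planes of rotation are in random position.

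Each column of $S_{ji}$ has the form $U^*O_j^\top v$, with $v$ independent of $O_j$ and $\kappa^{-2}\le\|v\|\le\kappa^2$. The rows have a similar form. We use the Gaussian representation of Haar frames and concentration on the orthogonal group \cite{Meckes}. With probability tending to one, they give the following for all edges:
\begin{itemize}
\item all entries of $S_{ji}$ are $O(\sqrt{(\ln N)/N})$;
\item in each row and column, at least two thirds of the entries have modulus at least $c_1/\sqrt N$, where $c_1>0$ depends only on $\kappa$;
\item all column norms are within a factor $\exp(N^{-1/3})$ of $\|B_j^{-1}B_i\|_F/\sqrt N$.
\end{itemize}
The first property and $\|S_{ji}\|\le\kappa^2$ give (A2). Since $\tau_*\le\nu(\G)\le2(\ln\kappa)/\delta$, the numbers $\rho_j^{2\tau_*+8}$ are bounded away from zero, and the second property gives (A3). By Corollary~\ref{cor:cycle}, the minimum dwell time is, with probability tending to one and up to rounding and $o(1/\delta)$, the maximum cycle ratio for the gains $\ln(\|B_j^{-1}B_i\|_F/\sqrt N)$. The gains used in \cite{IK} are $\ln\|B_j^{-1}B_i\|$.
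\end{example}

\begin{example}\label{ex:had}
Let $N$ be a power of two and let $H$ be the orthogonal Sylvester--Hadamard matrix. Fix $\beta>0$ and set
\[
B=I_{N/2}\otimes\diag(e^\beta,e^{-\beta}),\quad P_1=BU,\quad P_2=HU,\quad D_1=D_2=e^{-\delta}I .
\]
Then $S=U^*HBU$. Every $2\times2$ block of $\sq S$ and of $\sq{S^{-1}}$ equals
\[
\frac2N\begin{pmatrix}\sinh^2\beta&\cosh^2\beta\\ \cosh^2\beta&\sinh^2\beta\end{pmatrix}.
\]
All column sums are $\cosh2\beta$, so
\[
\tau_*=\frac{\ln\cosh2\beta}{2\delta},
\]
and Assumption~\ref{as} holds for large $N$.

\emph{Optimal scaling.} The condition number of $S$ is $e^{2\beta}$, and no scaling reduces it. To see this, let $Y_\pm$ be the spectral projections of $U^*BU$ for the eigenvalues $e^{\pm\beta}$. All diagonal entries of $Y_\pm$ are $1/2$, and those of $SY_\pm S^*$ are $e^{\pm2\beta}/2$. For nonsingular diagonal $V_1,V_2$, the matrix $V_2SV_1^{-1}$ therefore multiplies the Frobenius norm of $V_1Y_\pm$ by $e^{\pm\beta}\|V_2\|_F/\|V_1\|_F$. Hence
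\begin{equation}\label{eq:cond}
\|V_2SV_1^{-1}\|\,\|V_1S^{-1}V_2^{-1}\|\ge e^{2\beta}.
\end{equation}
The optimally scaled bound of \cite[Corollary~1]{IK} is thus $\beta/\delta$.

\emph{Linear matrix inequalities.} The test of \cite{GC} asks for $X_i\succ0$ with $A_i^\top X_iA_i\prec X_i$ and $(A_i^\tau)^\top X_jA_i^\tau\prec X_i$ for $j\ne i$. Put $\hat X_i=P_i^*X_iP_i$. The choice $\hat X_i=I$ is feasible for $\tau>\beta/\delta$. We show that this is asymptotically optimal when $\delta=N^{-5}$.

The first inequality gives
\[
e^{-2\delta t}\Theta_i^{-t}\hat X_i\Theta_i^t\preceq\hat X_i\preceq e^{2\delta t}\Theta_i^t\hat X_i\Theta_i^{-t}\qquad(t\ge0).
\]
For $0\le t<N^4$ the scalar factors are $1+o(1)$. With probability tending to one, the arguments of each subsystem are $N^{-5/2}$-separated on the circle. The averages of $\Theta_i^{\mp t}\hat X_i\Theta_i^{\pm t}$ over these $t$ are then entrywise products of $\hat X_i$ with Hermitian matrices within $O(N^{-1/2})$ of $I$ in norm. Let $V_i^2$ be the diagonal part of $\hat X_i$. The Schur product theorem gives
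\[
(1-o(1))V_i^2\preceq\hat X_i\preceq(1+o(1))V_i^2 .
\]
The second inequality now yields $\|V_jS_{ji}V_i^{-1}\|\le(1+o(1))e^{\delta\tau}$. By \eqref{eq:cond}, $\delta\tau\ge\beta-o(1)$.

Both methods therefore exceed the true dwell time by the limiting factor $2\beta/\ln\cosh2\beta$, which is unbounded as $\beta\to0$. Some values are listed in Table~\ref{tab}.
\end{example}

\begin{table}[ht]
\centering
\caption{Limits in probability of $\delta\tau$ in Example~\ref{ex:had}, for $\delta=N^{-5}$.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\beta$ & True value (Theorem~\ref{th:min}) & Optimal scaling \cite{IK} & LMIs \cite{GC}\\
\hline
0.1 & 0.0099 & 0.1 & 0.1\\
0.5 & 0.2169 & 0.5 & 0.5\\
1 & 0.6625 & 1 & 1\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The exceptional set of arguments cannot be dropped. If all free arguments in Example~\ref{ex:had} equal $\pi/2$, then $\rho(A_2^tA_1^t)=e^{2\beta-2\delta t}$ for odd $t$. So the minimum dwell time is at least $\beta/\delta-2$, and the bound of \cite{IK} is essentially attained.
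\end{remark}

\section{Conclusion}

Under Assumption~\ref{as} and in large dimension, the switching graph, the eigenvectors and the moduli of the eigenvalues determine the minimum and average dwell times for most eigenvalue arguments. The quantity that matters is the mean energy passed between eigendirections at a switching. For uniformly damped subsystems with equilibrated eigenvectors, the minimum dwell time depends on the graph only through a maximum cycle ratio, so the graph algorithms used in \cite{IK} apply with the new gains.

The results are asymptotic and probabilistic, and they do not certify the stability of an individual system. They do not cover real eigenvalues, defective subsystems, or eigenbases that are close to each other, as happens when the subsystems differ by a matrix of low rank. Formulas for these cases, and the true order of the error term, remain to be found.

\end{document}
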